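# The Price of Stability in Input Convex Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input convex recurrent neural networks keep multistep predictions convex by using nonnegative recurrent weights. We determine, up to a polylogarithmic factor, how many states this restriction costs on linear systems. Consider single-input single-output systems of order $n\ge2$ with $\|A\|\le 1-\delta$ for small $\delta$, and with input and output vectors of norm at most one. We ask for error at most $\epsilon\le1$ at all times, for all inputs in $[-1,1]$, from a network whose state stays bounded under some small constant disturbance. With $L=\log(1/(\delta\epsilon))$, the worst-case number of states is
$$\min\{\,n\delta^{-1/2},\ n^{3/4}L^{1/4}\delta^{-1/2},\ L\delta^{-1}\}$$
up to a factor $O(\log^4(1/\delta))$. The upper bound uses one recurrent ReLU layer. The lower bound holds for every transition and output map that is jointly convex and nondecreasing in the state. The cost persists for random frequencies: a bank of oscillators of order $n\le\delta^{-2/3}$ needs about $n\delta^{-1/3}$ states with probability at least $1/2$. The main tool is a bound on how many eigenvalues a stable nonnegative matrix can place near many points of the unit circle at once.

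## I. Introduction

Power grids, flexible structures and legged robots have oscillatory modes that decay slowly. A predictive model of such a system has to reproduce these modes, and it should also be easy to optimize over. Chen, Shi and Zhang [1] proposed the input convex recurrent neural network (ICRNN) as a model that is both expressive and tractable. Its weights are nonnegative and it receives both $u$ and $-u$, so its predictions are convex in the whole control sequence.

The transition map of an ICRNN is therefore nondecreasing in the state. It is suggested in [1] that this costs little representation capacity. That paper also states a universal approximation property for convex dynamics, with the linear quadratic regulator as an example, but gives no bound on the number of hidden states.

At first sight linear systems cost almost nothing. One can store both $\mathbf s$ and $-\mathbf s$ and reproduce a system of order $n$ exactly with $2n$ units. However, the recurrent matrix then has the spectral radius of the entrywise absolute value $|A|$. For a lightly damped rotation this usually exceeds one, and an arbitrarily small positive error in the biases makes the state diverge.

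In this paper we find the worst-case size of a network that does not diverge in this way. Networks that realize one pole at a time use $O(n\delta^{-1/2})$ states, and a delay line uses $O(L/\delta)$. We show that both can be beaten, and that the optimal size between these regimes grows as $n^{3/4}$. For example, when $n\approx\delta^{-1/2}$ and $\epsilon=1$, both standard bounds are about $\delta^{-1}$, while the answer is $\delta^{-7/8}$ up to logarithms. The exponent has an arithmetic origin. The expensive frequencies lie near fractions with small denominators, and all frequencies near fractions with the same denominator can share states.

### A. Related Work

Input convex networks were introduced in [2], and were adapted to multistep prediction in [1], [3]. Lower bounds on their size [4] and depth [5] concern static nonlinear functions. The targets in our main theorem are linear in the inputs, so the whole cost comes from memory.

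The closest earlier work is on positive realization. Benvenuti, Farina and Anderson [6] write a stable filter with simple poles as a difference of positive filters, spending $k$ states on a pole pair inside the regular $k$-gon. This gives the bound $O(n\delta^{-1/2})$. Multiple poles are treated in [7]. In the other direction, Karpelevich's theorem [8] describes the individual eigenvalues of $N\times N$ stochastic matrices; see [9] for a recent proof with asymptotics. It shows that one pole can require about $\delta^{-1/2}$ states. It does not say whether different poles can share states, and it does not apply to approximation, where the model need not contain the poles of the target. Other lower bounds [10]–[12] also concern exact realization, and [12] notes the lack of tight general bounds. Deciding the exact minimal order is $\exists\mathbb R$-complete [13]. We know of no earlier nearly matching bounds for the approximate problem.

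Our proofs borrow several ideas. Subgradients of convex monotone dynamics are studied in [14]. The upper bound combines the polygons of [6], cascades of all-pass filters as in [15], Blaschke product estimates for resolvents as in [16], and the major and minor arcs of the circle method. The lower bound uses dissociated sets as in inverse Littlewood–Offord theory [17].

## II. Modeling linear systems with input convex recurrent networks

### A. Systems and models

Let $\mathcal L(n,\delta)$ be the class of real systems
$$\mathbf s_{t+1}=A\mathbf s_t+\mathbf b u_t,\qquad y_t=\mathbf c^T\mathbf s_t,\qquad \mathbf s_0=0, \tag{1}$$
of order at most $n$, with $\|A\|\le1-\delta$ and $\|\mathbf b\|,\|\mathbf c\|\le1$ in the Euclidean norm. The impulse response is $h_k=\mathbf c^TA^k\mathbf b$ for $k\ge0$.

A *convex recurrent model* with $N$ states is a recursion
$$\mathbf z_{t+1}=F(\mathbf z_t,u_t),\qquad \hat y_t=H(\mathbf z_t,u_t) \tag{2}$$
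with a fixed initial state $\mathbf z_0$. Here $H$ and the coordinates of $F$ are finite convex functions on $\mathbb R^N\times\mathbb R$, nondecreasing in $\mathbf z$. An ICRNN of [1] with $N$ hidden units is such a model with $N+2$ states, two of which store the previous expanded input. Our constructions use only the *ReLU ICRNN*
$$\mathbf z_{t+1}=\mathrm{ReLU}(W\mathbf z_t+U\hat{\mathbf u}_t+\mathbf a),\qquad \hat y_t=V\mathbf z_t+a_0, \tag{3}$$
where $\hat{\mathbf u}_t=(u_t,-u_t)^T$ and $W,U,V\ge0$ entrywise.

**Definition 1.** A model *approximates* a system within $\epsilon$ if $|\hat y_t-y_t|\le\epsilon$ for all $t\ge0$ and all input sequences in $[-1,1]$.

### B. Stability

**Definition 2.** A model is *stable at* $\bar u$ if, for some $\eta>0$, the trajectories from $\mathbf z_0$ of both maps
$$\mathbf z\mapsto F(\mathbf z,\bar u),\qquad \mathbf z\mapsto F(\mathbf z,\bar u)+\eta\mathbf 1$$
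are bounded. It is *stable* if it is stable at $0$.

The disturbance may be arbitrarily small and the bound arbitrarily large. Even so, the condition reduces the model to a stable nonnegative matrix. We write $\rho$ for the spectral radius.

**Proposition 1.** *Suppose a stable model with $N$ states approximates (1) within $\epsilon$. Then there are a nonnegative $N\times N$ matrix $W$ with $\rho(W)<1$ and real vectors $\mathbf p,\mathbf v$ such that*
$$\sum_{k\ge0}|h_k-\mathbf v^TW^k\mathbf p|\le2\epsilon. \tag{4}$$

The proof is in Appendix A.

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $0<\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$. We write $e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|_{\mathbb T}$ for the distance from $\theta$ to $\mathbb Z$. Eigenvalues are counted with algebraic multiplicity.

## III. Efficiency and representation power of stable ICRNN

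### A. The optimal number of states

**Theorem 1** [Efficiency of stable ICRNN]. *Let $n\ge2$, $0<\delta\le\delta_0$ and $0<\epsilon\le1$. Put $L=\log(1/(\delta\epsilon))$ and*
$$\Phi=\min\{\,n\delta^{-1/2},\ n^{3/4}L^{1/4}\delta^{-1/2},\ L\delta^{-1}\}.$$

1. *Every system in $\mathcal L(n,\delta)$ is approximated within $\epsilon$ by a ReLU ICRNN with at most $C\Phi$ units. Its transition map is a contraction in a weighted maximum norm, so it is stable.*
2. *There is a system in $\mathcal L(n,\delta)$, made of uncoupled damped oscillators, such that every stable convex recurrent model approximating it within $\epsilon$ has at least $c\Phi/\log^4(1/\delta)$ states.*

*Sketch of proof.* Fix a budget $Q$. A pole can be realized with $O(Q)$ states unless its frequency is near a fraction with denominator $q=O(1/(\delta Q^2))$. For each such $q$, one cascade of cycles of length $q$ serves all these poles, at a shared cost of $O(L/(\delta Q))$. The total is $O(nQ+L/(\delta^2Q^3))$, and optimizing $Q$ gives the middle term.

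For the lower bound we place poles just beside every fraction whose denominator is about $R$. Approximation forces the matrix $W$ of Proposition 1 to have many eigenvalues near each of these frequencies, in a weighted sense. Theorem 2 below shows that these demands add up. Full proofs are in Appendices B and D. ∎

### B. Eigenvalues near many frequencies

Define the weighted eigenvalue count
$$D_W(\theta)=\sum_{\lambda\in\operatorname{spec}W}\frac{\delta}{\delta+|\lambda-e(\theta)|}.$$
Distant eigenvalues must be included, because many strongly damped poles can together approximate a lightly damped one.

For $\delta\le\beta\le\sqrt\delta$, call $\theta$ *$\beta$-admissible* if
$$\|t\theta\|_{\mathbb T}\ge\max\{\beta t,\ \delta/\beta\}\quad\text{for all integers }1\le t\le \frac{\beta}{8\delta}. \tag{5}$$

**Theorem 2** [Eigenvalues of nonnegative matrices]. *Let $\delta\le\delta_0$ and $\delta\le\beta\le\sqrt\delta$. Let $\theta_1,\dots,\theta_J$ be independent random points of $\mathbb R/\mathbb Z$ such that $\sum_j\Pr(\theta_j\in E)\le|E|/\beta$ for every Borel set $E$. With probability at least $1-\delta$, the following holds for every $N$ and every nonnegative $N\times N$ matrix $W$ with $\rho(W)<1$:*
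$$\sum_{j:\ \theta_j\ \beta\text{-admissible}}D_W(\theta_j)\le C\,\frac{\delta}{\beta}\,N\log^4(1/\delta).$$

The matrix may depend on the frequencies, and the right side does not depend on $J$. The proof, in Appendix C, treats $W$ as a Markov chain. A martingale argument shows that approximate eigenvectors put half of their mass on states that the chain revisits rarely. An additive argument then shows that no such state can resonate with many random frequencies.

## IV. Examples

### A. Oscillators with random frequencies

The frequencies in Theorem 1 are chosen to be difficult. Random frequencies also have a polynomial cost, with a different exponent.

**Theorem 3** [Random frequencies]. *Let $\delta\le\delta_0$, and let $n$ be even with $2\le n\le\delta^{-2/3}$. Draw $\theta_1,\dots,\theta_{n/2}$ independently and uniformly, and consider the system in $\mathcal L(n,\delta)$ with*
$$h_k=\frac2n(1-\delta)^k\sum_j\cos(2\pi k\theta_j).$$
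*With probability at least $1/2$, both of the following hold.*

1. *A stable ReLU ICRNN with at most $Cn\delta^{-1/3}$ units represents the system exactly.*
2. *Every stable convex recurrent model approximating it within $1$ has at least $cn\delta^{-1/3}/\log^4(1/\delta)$ states.*

### B. Linear quadratic cost

In the regulator example of [1], the network predicts only a quadratic cost. This does not avoid the lower bound.

**Proposition 2.** *For the system constructed for Theorem 1(2), replace the output by $y_t=\|\mathbf s_t\|^2+u_t^2$. Every convex recurrent model that is stable at $1/2$ and approximates this output within $(\delta\epsilon)^2/4$ has at least $c\Phi/\log^4(1/\delta)$ states.*

Theorem 3 and Proposition 2 are proved in Appendix E.

### C. Differences of positive filters

The bounds of Theorem 1 also hold for the approximate version of the problem in [6], [7]. There one asks for the total order of two asymptotically stable positive linear filters whose difference is within $\epsilon$ of $h$ in $\ell^1$. Such a difference is a stable model (2), after negating the state of the second filter. Conversely, our networks never clip, and splitting their input vector into positive and negative parts gives two positive filters.

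## V. Summary and Discussion

We determined, within a factor $O(\log^4(1/\delta))$, the worst-case size of a stable input convex recurrent model of a lightly damped single-input single-output linear system. Deeper transition maps and other convex nondecreasing activations can improve on one ReLU layer by at most this factor in the worst case. We have not optimized the constants, and we do not know whether the logarithmic gap can be removed.

The lower bounds use stability, accuracy at all times, and monotonicity in every state. They point to a simple change of architecture. States that are affine in the inputs can have signed weights without harming convexity, and a separate block of such states represents (1) with $n$ states.

## Appendix A. Proof of Proposition 1

We work at a general input $\bar u$ at which the model is stable, since Proposition 2 needs this.

**Convergence.** Let $\mathbf z_t$ and $\mathbf z'_t$ be the undisturbed and disturbed trajectories, and put $\mathbf d_t=\mathbf z_t'-\mathbf z_t$. By monotonicity and boundedness, $\eta\mathbf 1\le\mathbf d_t\le K\mathbf 1$ for all $t\ge1$ and some $K>\eta$.

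Let the rows of $W_t$ be subgradients of the coordinates of $F(\cdot,\bar u)$ at $\mathbf z_t$. Monotonicity gives $W_t\ge0$, and convexity gives $\mathbf d_{t+1}\ge W_t\mathbf d_t+\eta\mathbf 1$. Thus $W_t\mathbf d_t\le\gamma\mathbf d_{t+1}$ with $\gamma=1-\eta/K$, and
$$W_{t+k-1}\cdots W_t\mathbf 1\le (K/\eta)\gamma^k\mathbf 1\qquad(t\ge1).$$
For $t,t'\ge1$, convexity also gives
$$\mathbf z_{t'+k}-\mathbf z_{t+k}\ge W_{t+k-1}\cdots W_t(\mathbf z_{t'}-\mathbf z_t)\ge-K'\gamma^k\mathbf 1,$$
with $K'$ independent of $t,t',k$. Exchanging $t$ and $t'$ shows that $(\mathbf z_t)$ is Cauchy. Its limit $\mathbf z^*$ is a fixed point of $F(\cdot,\bar u)$.

**Linearization.** Choose joint subgradients $(W,\mathbf p)$ of $F$ and $(\mathbf v,v_0)$ of $H$ at $(\mathbf z^*,\bar u)$. Then $W\ge0$ and $\mathbf v\ge0$. The coordinatewise limit $\mathbf d=\liminf_t(\mathbf z_t'-\mathbf z^*)$ is finite and positive, and satisfies $\mathbf d\ge W\mathbf d+\eta\mathbf 1$. Hence $\rho(W)<1$.

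Start the model at $\mathbf z^*$ and apply inputs $\bar u+w_j$ with $w_t=0$. By induction, using $W,\mathbf v\ge0$,
$$\hat y_t\ge H(\mathbf z^*,\bar u)+\sum_{k<t}\mathbf v^TW^k\mathbf p\;w_{t-1-k}. \tag{6}$$

The error bound remains valid when the model starts at $\mathbf z^*$ and the system starts at its equilibrium for $\bar u$. To see this, precede any finite input by a long run of $\bar u$ and use continuity.

For $\bar u=0$ we obtain $|H(\mathbf z^*,0)|\le\epsilon$, and then (6) gives
$$\sum_{k<t}(\mathbf v^TW^k\mathbf p-h_k)\,w_{t-1-k}\le2\epsilon.$$
Choosing the signs $w_j=\pm1$ and letting $t\to\infty$ proves (4). ∎

## Appendix B. Proof of Theorem 1(1)

For $|\lambda|,|w|<1$ put $\varphi_\lambda(w)=(w-\lambda)/(1-\bar\lambda w)$ and
$$\Gamma(\lambda,w)=-\log|\varphi_\lambda(w)|=\frac12\log\Big(1+\frac{(1-|\lambda|^2)(1-|w|^2)}{|w-\lambda|^2}\Big). \tag{7}$$
We use von Neumann's inequality: if $\|S\|\le1$ and $f$ is analytic near the closed unit disk, then $\|f(S)\|\le\max_{|w|=1}|f(w)|$.

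### B.1 Building blocks

Say that a real monic polynomial $\chi$ has *cost at most $N$* if
$$1/\chi(w)=\mathbf v^T(wI-M)^{-1}\mathbf p$$
for real vectors $\mathbf p,\mathbf v$ and a real $N\times N$ matrix $M$ with $\rho(|M|)<1$. We need three facts.

- Cost is subadditive under products, because a series connection has a block triangular matrix.
- For $0\le r<1$, the polynomial $w^q-r$ has cost at most $q$, by its companion matrix.
- If $\lambda$ is an eigenvalue of a nonnegative $N\times N$ matrix $M$ with $\rho(M)<1$, its real minimal polynomial $\chi$ has cost at most $N$. Take a nonzero real $\mathbf p\in\ker\chi(M)$. In degree one choose $\mathbf v^T\mathbf p=1$. In degree two choose $\mathbf v^T\mathbf p=0$ and $\mathbf v^TM\mathbf p=1$.

Let $\mathsf S$ denote the shift $(\mathsf Sh)_k=h_{k+1}$.

**Lemma 1.** *If $\chi$ has cost at most $N$, every real sequence $\tilde h$ with $\chi(\mathsf S)\tilde h=0$ is the impulse response, for inputs in $[-1,1]$, of a contracting ReLU ICRNN with $2N$ units.*

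*Proof.* We have $\sum_k\tilde h_kw^{-k-1}=\psi(w)/\chi(w)$ with $\deg\psi<\deg\chi$. Therefore $\tilde h_k=\mathbf v^T\psi(M)M^k\mathbf p$.

Let $\mathbf x_{t+1}=M\mathbf x_t+\mathbf pu_t$ with $\mathbf x_0=0$, and split $M=M^+-M^-$ into positive and negative parts. The vector $(\mathbf x_t,-\mathbf x_t)$ evolves with the matrix
$$W=\begin{pmatrix}M^+&M^-\\M^-&M^+\end{pmatrix}.$$
The same splitting makes the input and output weights nonnegative.

Since $\mathbf x_t$ is uniformly bounded, $\mathbf z_t=(\mathbf x_t,-\mathbf x_t)+K\mathbf 1$ is nonnegative for large $K$. It then satisfies (3) with suitable biases, and the ReLU never clips. Finally, $\mathbf d=(I-|M|)^{-1}\mathbf 1$ is positive and $W(\mathbf d,\mathbf d)<(\mathbf d,\mathbf d)$. So (3) contracts the maximum norm weighted by $(\mathbf d,\mathbf d)$. ∎

The next lemma is a quantitative form of the polygon construction in [6].

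**Lemma 2.** *Let $k\ge3$, and let $\theta$ be within $x$ of a multiple of $1/k$. If $r\ge0$ and $1-r>40x/k$, the real minimal polynomial of $re(\theta)$ has cost at most $k$.*

*Proof.* We may take $x\le1/(2k)$ to be the distance to the nearest multiple. The convex hull of the $k$-th roots of unity extends in direction $\theta$ to radius
$$\frac{\cos(\pi/k)}{\cos(\pi/k-2\pi x)}\ge\frac{\cos(\pi/k)}{\cos(\pi/k)+2\pi^2x/k}\ge1-\frac{40x}{k}.$$
Hence $re(\theta)=\sum_jf_je(j/k)$ with $f_j\ge0$ and $\sum_jf_j<1$. This number is an eigenvalue of the circulant matrix with first row $(f_j)$. ∎

Take $k=\lceil5/\sqrt\delta\rceil$ and $x=1/(2k)$. Lemma 2 then applies to every eigenvalue of $A$, so the characteristic polynomial of $A$ has cost $O(n\delta^{-1/2})$. With Lemma 1 and the Cayley–Hamilton theorem, this gives the first term of $\Phi$.

Truncating $h$ after $m=\lceil L/\delta\rceil$ terms has $\ell^1$ error at most $e^{-\delta m}/\delta\le\epsilon$. The polynomial $w^m$ has cost at most $m$, which gives the third term.

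### B.2 A cascade for clustered poles

**Lemma 3.** *Let $S$ be a $k\times k$ matrix with $\|S\|\le1-d$, where $0<d<1$. Suppose its spectrum lies in $|w-1|\le a$, where $0<a\le1/4$. Then for every integer $m\ge0$,*
$$\|\varphi_{1-a}(S)^{36k+m}\|\le\frac2d\,e^{-md/(36a)}.$$

*Proof.* The convex region $\Omega=\{|w|<1-d/2,\ |w-1|<2a\}$ contains the spectrum and has perimeter at most $4\pi a$. Let $w\in\partial\Omega$ and $x=1-|w|\ge d/2$. Since $|1-(1-a)w|\le3a$, we have $1-|\varphi_{1-a}(w)|^2\ge x/(9a)$. Hence
$$|\varphi_{1-a}(w)|\le e^{-x/(18a)}.$$

We claim that
$$\|(wI-S)^{-1}\|\le(4/d)\,e^{2kx/a}.$$
If $|w|=1-d/2$, this follows from $\|S\|\le1-d$. Otherwise $|w-1|=2a$, and (7) gives $\Gamma(\lambda,w)\le2x/a$ for each eigenvalue $\lambda$. The product $f=\prod_\lambda\varphi_\lambda$ therefore satisfies $|f(w)|\ge e^{-2kx/a}$, and also $f(S)=0$. The function $\zeta\mapsto(f(w)-f(\zeta))/(w-\zeta)$ is bounded by $2/x$ on the unit circle, and its value at $S$ is $f(w)(wI-S)^{-1}$. Von Neumann's inequality proves the claim.

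Cauchy's formula on $\partial\Omega$ now bounds the required norm by $2a\,(4/d)\,e^{-md/(36a)}$, and $8a\le2$. ∎

### B.3 The middle term

We may assume $L\le n\le L\delta^{-2/3}$, since otherwise another term attains the minimum. Put
$$Q=\lceil(L/n)^{1/4}\delta^{-1/2}\rceil\ge32,\qquad R=\lfloor40/(\delta Q^2)\rfloor\le1/\delta.$$

**Sorting the poles.** For each eigenvalue $\lambda=re(\theta)$ of $A$, Dirichlet's theorem gives $1\le q\le Q$ and an integer $p$ with $|\theta-p/q|\le1/(qQ)$. Use the same $q$ for equal or conjugate eigenvalues.

If $1-r>40/(qQ^2)$, apply Lemma 2 with a multiple $k$ of $q$ in $[Q,2Q)$. The cost is at most $2Q$, and we put $\lambda$ in group $0$. Otherwise we put $\lambda$ in group $q$. In that case
$$q\le R,\qquad |\lambda^q-1|\le\frac{40}{Q^2}+\frac{2\pi}{Q}\le\frac8Q. \tag{8}$$

After a unitary change of basis, $A$ is block upper triangular with diagonal blocks $A_0,\dots,A_R$ that carry these groups. Empty groups are omitted. The block $A_q$ has size $n_q$ and norm at most $1-\delta$.

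**An approximate annihilator.** Let $B_0=\prod\varphi_\lambda$ over group $0$, so that $B_0(A_0)=0$.

For $q\ge1$ we have $q\delta\le1$, so $\|A_q^{\,q}\|\le1-q\delta/2$. Apply Lemma 3 to the power $A_q^{\,q}$ with $d=q\delta/2$ and $a=8/Q$. It gives an integer $m_q\le1+CL/(q\delta Q)$ such that
$$B_q(w)=\varphi_{1-a}(w^q)^{36n_q+m_q}\quad\text{satisfies}\quad\|B_q(A_q)\|\le e^{-8L}.$$
The numerator of $B_q$ is a power of $w^q-(1-a)$. Its cost is at most $q(36n_q+m_q)\le36Qn_q+CL/(\delta Q)$.

The product $B=\prod_qB_q$ has real coefficients. Its monic numerator $\chi$ has cost, and hence degree, at most
$$C\Big(nQ+\frac{L}{\delta^2Q^3}\Big)\le C\Phi.$$

Each $B_q(A)$ is a block upper triangular contraction. If we replace its $q$-th diagonal block by zero, the product of the resulting matrices in increasing order of $q$ vanishes. Consequently
$$\|B(A)\|\le(1+e^{-8L})^R-1\le2e^{-8L}/\delta.$$

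**The approximation.** Write $B(w)=\sum_j\gamma_jw^j$. On $\ell^2$, the adjoint $B(\mathsf S)^*$ is convolution with $(\gamma_j)$. It is an isometry because $|B|=1$ on the unit circle. Therefore the real sequence
$$\tilde h=h-B(\mathsf S)^*B(\mathsf S)h$$
satisfies $B(\mathsf S)\tilde h=0$, and hence $\chi(\mathsf S)\tilde h=0$.

Hardy's inequality [18] states that $\sum_j|f_j|/(j+1)\le\pi\int_0^1|f(e(\theta))|\,d\theta$ for $f=\sum_jf_jw^j\in H^1$. The mean of $|B'|$ on the circle is $\deg B$, so $\sum_j|\gamma_j|\le1+\pi\deg B\le CL/\delta$. Also $(B(\mathsf S)h)_k=\mathbf c^TA^kB(A)\mathbf b$. It follows that
$$\|h-\tilde h\|_1\le\frac{CL}{\delta}\cdot\frac{\|B(A)\|}{\delta}\le CL\delta^5\epsilon^8\le\epsilon.$$
Lemma 1 applied to $\tilde h$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Conjugating $W$ by the diagonal matrix with entries $(I-W)^{-1}\mathbf 1$ gives a nonnegative matrix $P$ with the same spectrum and row sums at most one. Let $\pi^T$ be the probability vector proportional to $\mathbf 1^T(I-P)^{-1}$. It is positive and satisfies $\pi^TP\le\pi^T$.

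In this appendix, norms, adjoints and singular values refer to $\|v\|^2=\sum_i\pi_i|v_i|^2$ on $\mathbb C^N$. Jensen's inequality gives $\|P\|\le1$.

Let $X_t$ be the Markov chain with transition matrix $P$, with the missing probability sent to an absorbing cemetery state. Vectors are extended by zero at the cemetery. Let $f_i(w)=\mathbb E_i[w^\tau;\tau<\infty]$, where $\tau\ge1$ is the first return time to $i$. The renewal identity is
$$[(I-wP)^{-1}]_{ii}=\frac1{1-f_i(w)}\qquad(|w|<1). \tag{9}$$

### C.1 One frequency

Let $\nu_\theta(\Delta)$ be the number of singular values of $I-e(\theta)P$ that are at most $\Delta$.

**Lemma 4.** *If $\theta$ is $\beta$-admissible and $\delta\le\Delta\le1/2$, then*
$$\nu_\theta(\Delta)\le8\Delta\sum_{i=1}^N\min\Big\{\frac1{|1-f_i((1-\Delta)e(\theta))|},\ \frac{2^{11}}\beta\Big\}.$$

*Proof.* Put $\omega=e(\theta)$ and $T=\beta/(8\delta)$. Call a state $i$ *heavy* if $1-f_i(1-\Delta)<2^{-11}\beta$, and *light* otherwise. We first prove
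$$\|v-\omega Pv\|\le\Delta\|v\|\quad\Longrightarrow\quad\sum_{i\text{ heavy}}\pi_i|v_i|^2\le\tfrac12\|v\|^2. \tag{10}$$
Normalize $\|v\|=1$, and assume that a heavy state exists. Since $1-f_i(1-\Delta)\ge\Delta$, we then have $\Delta<\beta$ and $\Delta T\le1$.

*Step 1: a process that moves slowly.* Start the chain from $\pi$, so that $\Pr(X_t=i)\le\pi_i$ for all $t$. For $Y_t=\omega^tv(X_t)$,
$$Y_{t+1}-Y_t=\omega^{t+1}\big(v(X_{t+1})-(Pv)(X_t)\big)-\omega^t(v-\omega Pv)(X_t).$$
The first term is a martingale difference. Its second moment is at most
$$\sum_i\pi_i\big((P|v|^2)_i-|(Pv)_i|^2\big)\le1-\|Pv\|^2\le2\Delta.$$
The second term has $L^2$ norm at most $\Delta$. By Doob's $L^2$ maximal inequality, for $0<s\le T$,
$$\mathbb E\max_{t\le s}|Y_t-Y_0|^2\le(2\sqrt{2\Delta s}+\Delta s)^2\le16\Delta s.$$

Put $\sigma=16\Delta/\beta^2$ and
$$Z=\max_{0\le t\le T}\frac{|Y_t-Y_0|}{\max\{t,\sigma\}}.$$
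Splitting time at $2\sigma,4\sigma,8\sigma,\dots$ gives
$$\mathbb EZ^2\le\sum_{k\ge0}\frac{16\Delta\,2^{k+1}\sigma}{4^k\sigma^2}=\frac{64\Delta}{\sigma}=4\beta^2. \tag{11}$$

*Step 2: frequent returns force it to move.* Condition on $X_0=i$ with $i$ heavy. Let $m=\lceil32\Delta/\delta\rceil\le64\Delta/\delta$, and let $\tau_m$ be the time of the $m$-th return to $i$. Then
$$\mathbb E_i[1-(1-\Delta)^{\tau_m}]=1-f_i(1-\Delta)^m\le2^{-11}m\beta\le\Delta T/4.$$
When $\tau_m>T$, the integrand is at least $1-e^{-\Delta T}\ge\Delta T/2$. So $\tau_m\le T$ with probability at least $1/2$.

On this event, (5) shows that the $m+1$ points $0,\tau_1\theta,\dots,\tau_m\theta$ are pairwise at least $\delta/\beta$ apart on the circle. Hence some return time $t\le T$ has
$$\|t\theta\|_{\mathbb T}\ge\frac{m\delta}{2\beta}\ge\beta\sigma.$$
By (5) it also has $\|t\theta\|_{\mathbb T}\ge\beta t$. At this time,
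$$|Y_t-Y_0|=|\omega^t-1|\,|v_i|\ge4\beta\max\{t,\sigma\}\,|v_i|.$$
Thus $\mathbb EZ^2\ge8\beta^2\sum_{i\text{ heavy}}\pi_i|v_i|^2$. Together with (11), this proves (10).

*Step 3: counting dimensions.* Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors counted by $\nu_\theta(\Delta)$. Let $\xi_i$ be the normalized coordinate vectors. Summing (10) over an orthonormal basis of the range of $\Pi$ gives
$$\nu_\theta(\Delta)\le2\sum_{i\text{ light}}\|\Pi\xi_i\|^2.$$

Put $G=(I-(1-\Delta)\omega P)^{-1}$. A unit vector $v$ in the range of $\Pi$ has $\|G^{-1}v\|\le2\Delta$, so $\|\Pi\xi_i\|\le2\Delta\|G^*\xi_i\|$. Moreover, $\operatorname{Re}\langle (G^*)^{-1}x,x\rangle\ge\Delta\|x\|^2$ for every $x$. Taking $x=G^*\xi_i$ yields $\Delta\|G^*\xi_i\|^2\le|G_{ii}|$. Therefore
$$\|\Pi\xi_i\|^2\le4\Delta|G_{ii}|.$$
For a light state, (9) gives $|G_{ii}|\le1/(1-f_i(1-\Delta))\le2^{11}/\beta$. The lemma follows. ∎

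### C.2 Many frequencies

The hypothesis of Theorem 2, applied to the whole circle, gives $J\le1/\beta\le1/\delta$.

**Lemma 5.** *Under the hypotheses of Theorem 2, the following holds with probability at least $1-\delta$. For every $\Delta\in[\delta,1/2]$ and every $f(w)=\sum_{t\ge1}p_tw^t$ with $p_t\ge0$ and $\sum_tp_t\le1$,*
$$\sum_{j=1}^J\min\Big\{\frac1{|1-f((1-\Delta)e(\theta_j))|},\ \frac1\beta\Big\}\le\frac{C\log^3(1/\delta)}\beta.$$

*Proof.* We define an event that does not involve $f$ or $\Delta$, and then argue deterministically.

*Step 1: the event.* Put $K=\log_2(1/\delta)$. For $\Lambda\subseteq\{1,\dots,J\}$ define
$$E_\Lambda=\Big\{x+\sum_{j\in\Lambda}\kappa_j\theta_j:\ |x|\le\delta,\ \kappa_j\in\{-1,0,1\}\Big\}\subseteq\mathbb R/\mathbb Z,$$
and let $Z_\Lambda=\#\{j\notin\Lambda:\theta_j\in E_\Lambda\}$.

Conditionally on $(\theta_j)_{j\in\Lambda}$, the variable $Z_\Lambda$ is a sum of independent indicators with total mean at most $|E_\Lambda|/\beta$. Its conditional exponential moment is at most $\exp(2|E_\Lambda|/\beta)$. So $Z_\Lambda>2|E_\Lambda|/\beta+u$ has probability at most $e^{-u}$.

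There are at most $(J+1)^K$ sets with $|\Lambda|\le K$. Taking $u=K\log(J+1)+\log(1/\delta)$, we find that with probability at least $1-\delta$,
$$Z_\Lambda\le2|E_\Lambda|/\beta+CK^2\quad\text{whenever }|\Lambda|\le K. \tag{12}$$

*Step 2: three properties of return times.* Write
$$g(\theta)=1-f((1-\Delta)e(\theta))=a+\sum_tr_t(1-e(t\theta)),$$
where $r_t=p_t(1-\Delta)^t$ and $a=1-\sum_tr_t>0$.

(i) The function $\sqrt{|g|}$ is even and subadditive. This is a standard property of negative definite functions. Indeed,
$$g(\theta)+g(\theta')-g(\theta+\theta')=a+\sum_tr_t(1-e(t\theta))(1-e(t\theta')),$$
and Cauchy–Schwarz bounds the modulus of the right side by $2\sqrt{\operatorname{Re}g(\theta)\operatorname{Re}g(\theta')}$.

(ii) If $|x|\le\delta$, then $|g(x)|\le9|g(\theta)|$ for every $\theta$. Indeed,
$$a\ge\sum_tp_t(1-(1-\Delta)^t)\ge\Delta\sum_ttr_t.$$
Hence $|g(x)|\le(1+2\pi)a$, while $|g(\theta)|\ge a$.

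(iii) For $y>0$, the set $\{|g|\le y\}$ has measure at most $2y$. This is the classical weak-type argument. The analytic function $y/(y+1-f((1-\Delta)w))$ has nonnegative real part, and its mean on the unit circle is $y/(y+1)$. Its real part is at least $1/2$ wherever $|g|\le y$.

*Step 3: counting resonant frequencies.* Assume (12). Fix $y\ge\beta$, and suppose that $I_y=\{j:|g(\theta_j)|\le y\}$ is nonempty.

Call $\Lambda$ *dissociated* if the $2^{|\Lambda|}$ subset sums of $(\theta_j)_{j\in\Lambda}$ are pairwise more than $\delta$ apart on the circle. Such a set has $|\Lambda|\le K$. Choose a maximal dissociated $\Lambda\subseteq I_y$. By maximality, $\theta_j\in E_\Lambda$ for every $j\in I_y$.

By (i) and (ii), $|g|\le(K+3)^2y$ on $E_\Lambda$. By (iii), $|E_\Lambda|\le2(K+3)^2y$. Now (12) gives
$$|I_y|\le K+Z_\Lambda\le CK^2y/\beta.$$
Consequently the sum in the lemma equals
$$\int_0^{1/\beta}|I_{1/x}|\,dx\le J+\int_1^{1/\beta}\frac{CK^2}{\beta x}\,dx\le\frac{CK^3}\beta.\qquad∎$$

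### C.3 From singular values to eigenvalues

Work on the event of Lemma 5, and let $\sum'_j$ run over the admissible frequencies. Lemmas 4 and 5 give
$${\sum_j}'\nu_{\theta_j}(\Delta)\le CN\frac\Delta\beta\log^3(1/\delta)\qquad(\Delta\ge\delta). \tag{13}$$
For $\Delta>1/2$ this holds because the left side is at most $NJ\le N/\beta$.

Let $m_\theta(\Delta)$ count the eigenvalues with $|\lambda-e(\theta)|\le\Delta$. The spectrum is closed under conjugation, so $M=(1+\Delta)I-e(\theta)P$ has at least $m_\theta(\Delta)$ eigenvalues of modulus at most $2\Delta$. If $\sigma_k$ are the ordered singular values of $I-e(\theta)P$, those of $M$ are at least
$$\max\{\Delta,\sigma_k-\Delta\}\ge\max\{\Delta,\sigma_k/2\}.$$

Schur's inequality says that the sum of the squared moduli of the eigenvalues is at most the sum of the squared singular values. Applied to $M^{-1}$, it gives
$$m_\theta(\Delta)\le4\Delta^2\sum_k\max\{\Delta,\sigma_k/2\}^{-2}\le C\sum_{l\ge1}4^{-l}\nu_\theta(2^l\Delta).$$
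Hence (13) also holds with $m_\theta$ in place of $\nu_\theta$. Finally,
$$D_W(\theta)\le\sum_{0\le l\le\log_2(4/\delta)}2^{1-l}m_\theta(2^l\delta).$$
After summing over the admissible frequencies, each $l$ contributes at most $CN(\delta/\beta)\log^3(1/\delta)$. This proves Theorem 2. ∎

## Appendix D. Proof of Theorem 1(2)

### D.1 Approximation forces nearby eigenvalues

**Lemma 6.** *Let $h_k=\sum_\mu\alpha_\mu\mu^k$, a finite sum over distinct points of the open unit disk with all $\alpha_\mu\ne0$. If (4) holds and $\rho(W)<1$, then for every $\mu$,*
$$\sum_{\lambda\in\operatorname{spec}W}\Gamma(\lambda,\mu)\ge\log\frac{|\alpha_\mu|}{2\epsilon(1-|\mu|^2)}-\sum_{\mu'\ne\mu}\Gamma(\mu',\mu).$$

*Proof.* By (4), the function
$$E(w)=\sum_{\mu'}\frac{\alpha_{\mu'}}{w-\mu'}-\mathbf v^T(wI-W)^{-1}\mathbf p$$
has modulus at most $2\epsilon$ on the unit circle. Put
$$f(w)=\frac{(1-|\mu|^2)^2}{(1-\bar\mu w)^2}\prod_{\lambda\in\operatorname{spec}W}\varphi_\lambda(w)\prod_{\mu'\ne\mu}\varphi_{\mu'}(w).$$
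The mean of $|f|$ on the circle is $1-|\mu|^2$. The only possible pole of $Ef$ in the disk is at $\mu$, with residue $\alpha_\mu f(\mu)$. Hence $|\alpha_\mu f(\mu)|\le2\epsilon(1-|\mu|^2)$, which is the claim. ∎

For an integer $\ell\ge1$, define the *cluster at $\theta$* to be the points
$$\mu_a=(1-\delta-a\delta/\ell)\,e(\theta),\qquad a=0,\dots,\ell-1.$$
Suppose $|\lambda|<1$ and $|\lambda-e(\theta)|<4\delta$. Let $a(\lambda)$ index a cluster point nearest to $\lambda$. Then $|\lambda-\mu_a|\ge|a-a(\lambda)|\,\delta/(2\ell)$, and (7) gives
$$\sum_{a\ne a(\lambda)}\Gamma(\lambda,\mu_a)\le\int_0^\infty\log\Big(1+\frac{128\ell^2}{x^2}\Big)dx\le36\ell. \tag{14}$$

**Lemma 7.** *Let $\rho(W)<1$. If $\sum_{\lambda\in\operatorname{spec}W}\Gamma(\lambda,\mu_a)\ge\ell$ for every point of the cluster at $\theta$, then $D_W(\theta)\ge\ell/360$.*

*Proof.* Call $\lambda$ *near* if $|\lambda-e(\theta)|<4\delta$, and let $k$ be the number of near eigenvalues. Each contributes at least $1/5$ to $D_W(\theta)$, so we may assume $k\le\ell/2$.

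Discard the index $a(\lambda)$ for each near $\lambda$. At least $\ell/2$ indices remain. By (14) and averaging, there is a remaining index $a$ for which the near eigenvalues contribute at most $72k$ to $\sum_\lambda\Gamma(\lambda,\mu_a)$.

Every other eigenvalue has $|\lambda-\mu_a|\ge|\lambda-e(\theta)|/2$ and $1-|\lambda|^2\le2|\lambda-e(\theta)|$. By (7),
$$\Gamma(\lambda,\mu_a)\le\frac{16\delta}{|\lambda-e(\theta)|}\le\frac{20\delta}{\delta+|\lambda-e(\theta)|}.$$
Adding the two contributions gives $\ell\le360D_W(\theta)$. ∎

### D.2 The hard system

Set
$$\ell=\Big\lfloor\min\Big\{\frac n2,\frac L{200}\Big\}\Big\rfloor,\qquad R=\max\Big\{1,\Big\lfloor\min\Big\{\sqrt{\frac n{4\ell}},\frac{\delta^{-1/3}}{11}\Big\}\Big\rfloor\Big\},\qquad\beta=\sqrt{\frac\delta R}.$$
For small $\delta_0$ we have $\ell\ge1$, $\delta\le\beta\le\sqrt\delta$ and $\beta R^2\le1/32$.

**Frequencies.** List the reduced fractions $p/q\in[0,1)$ with $R\le q<2R$. Their number $J$ satisfies $cR^2\le J\le2R^2$, by the standard estimate for sums of Euler's function. For the $j$-th fraction, choose $\theta_j$ uniformly from $p/q+[\beta,2\beta]$, independently of the others.

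Distinct fractions are at least $1/(4R^2)\ge8\beta$ apart on the circle. The intervals are therefore disjoint, and the hypothesis of Theorem 2 holds. The set of fractions is closed under negation modulo $1$, so the $2J$ angles $\pm\theta_j$ are pairwise at least $2\beta\ge\delta$ apart.

Every $\theta_j=p/q+x$ is $\beta$-admissible. To check this, let $1\le t\le\beta/(8\delta)=1/(8R\beta)$, so that $tx\le1/(4R)$.

- If $q$ divides $t$, then $\|t\theta_j\|_{\mathbb T}=tx\ge\beta t\ge\beta R=\delta/\beta$.
- Otherwise $\|t\theta_j\|_{\mathbb T}\ge1/q-1/(4R)\ge1/(4R)\ge\max\{\beta t,\beta R\}$.

Fix an outcome for which the conclusion of Theorem 2 holds.

**The system.** Its poles are the clusters at the angles $\pm\theta_j$. Their number $n'=2J\ell$ satisfies $n'\le n$ and $n'\le L\delta^{-2/3}$; here we use that $J=1$ when $R=1$.

Let $A$ be block diagonal, with one scaled planar rotation for each conjugate pair of poles. Let $\mathbf b=\mathbf c$ equal $(\sqrt{2/n'},0)^T$ in each block. This system belongs to $\mathcal L(n,\delta)$, and
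$$h_k=\frac1{n'}\sum_\mu\mu^k.$$
Below we use only that the coefficients satisfy $|\alpha_\mu|\ge1/(2n')$.

**The bound.** Fix a pole $\mu$. By (14), the other poles of its cluster contribute at most $36\ell$ to $\sum_{\mu'\ne\mu}\Gamma(\mu',\mu)$. A pole at angular distance $x>0$ has $|\mu-\mu'|\ge2x$, so it contributes at most $2\delta^2/x^2$. Since the angles are $\delta$-separated, the other clusters contribute at most $4\ell\sum_{k\ge1}k^{-2}\le7\ell$.

Take a stable model with $N$ states and error at most $\epsilon$, and let $W$ be given by Proposition 1. For every pole $\mu$, Lemma 6 yields
$$\sum_\lambda\Gamma(\lambda,\mu)\ge\log\frac1{16n'\delta\epsilon}-43\ell\ge\frac L3-\log(16L)-43\ell\ge\ell.$$
The last step holds because $\ell\le L/200$ and $L\ge\log(1/\delta_0)$ is large.

By Lemma 7, $D_W(\theta_j)\ge\ell/360$ for every $j$. Theorem 2 now gives
$$N\log^4(1/\delta)\ge c\,\frac{J\ell\beta}\delta\ge c\,\ell R^{3/2}\delta^{-1/2}\ge c\min\{n^{3/4}\ell^{1/4}\delta^{-1/2},\ \ell/\delta\}.$$
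Since $\ell\ge c\min\{n,L\}$, the right side is at least $c\Phi$. ∎

## Appendix E. Proofs for the examples

### E.1 Proof of Theorem 3

Put $J=n/2$ and $\mu_j=(1-\delta)e(\theta_j)$. The $n$ poles $\mu_j,\bar\mu_j$ are almost surely distinct.

**Upper bound.** Let $Q\ge32$ be any integer. By the sorting argument in B.3, the minimal polynomial of $\mu_j$ has cost at most $2Q$ unless $\|q\theta_j\|_{\mathbb T}\le1/Q$ for some $1\le q\le40/(\delta Q^2)$. This event has probability at most $80/(\delta Q^3)$.

Summing this tail bound shows that each pole pair has expected cost $O(\delta^{-1/3})$. By Markov's inequality, the total cost is at most $Cn\delta^{-1/3}$ with probability at least $9/10$. Lemma 1 gives an exact network.

**Lower bound.** Take $\beta=\delta^{2/3}$. Theorem 2 applies because $J\le1/\beta$. With $T=\beta/(8\delta)$, a union bound shows that $\theta_j$ fails (5) with probability at most
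$$2T(\beta T+\delta/\beta)=9/32.$$

The angle between $\mu_j$ and any other pole is uniform on the circle. By (7),
$$\mathbb E\sum_{\mu'\ne\mu_j}\Gamma(\mu',\mu_j)\le\frac n2\int_{\mathbb R}\log\Big(1+\frac{\delta^2}{x^2}\Big)dx=\pi n\delta\le\pi\delta^{1/3}.$$
Call $j$ *good* if $\theta_j$ is admissible and this sum is at most $1$. Each index fails to be good with probability at most $0.3$. By Markov's inequality, at least $J/10$ indices are good with probability at least $2/3$.

Let $W$ come from Proposition 1 with $\epsilon=1$. For good $j$, Lemma 6 gives
$$\sum_\lambda\Gamma(\lambda,\mu_j)\ge\log\frac1{4n\delta}-1\ge1.$$
Lemma 7 with $\ell=1$ gives $D_W(\theta_j)\ge1/360$. Theorem 2 then yields
$$N\log^4(1/\delta)\ge cJ\beta/\delta\ge cn\delta^{-1/3}.$$
The total failure probability is at most $1/10+1/3+\delta<1/2$. ∎

### E.2 Proof of Proposition 2

Put $\epsilon'=(\delta\epsilon)^2/4$ and $a=\epsilon\delta^2/2$. The equilibrium for $\bar u=1/2$ is $\bar{\mathbf s}=\frac12(I-A)^{-1}\mathbf b$. Let $\bar y$ be its cost.

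Start the system at $\bar{\mathbf s}$ and apply inputs $\bar u+w_j$ with $|w_j|\le a$ and $w_t=0$. Then $\|\mathbf s_t-\bar{\mathbf s}\|\le a/\delta$, so
$$y_t\le\bar y+\sum_{k<t}h'_kw_{t-1-k}+\frac{a^2}{\delta^2},\qquad h'_k=2\bar{\mathbf s}^TA^k\mathbf b.$$
Compare this with (6), using $|H(\mathbf z^*,\bar u)-\bar y|\le\epsilon'$ and choosing $w_j=\pm a$. As in Appendix A, we obtain
$$\sum_{k\ge0}|h'_k-\mathbf v^TW^k\mathbf p|\le\frac{2\epsilon'}a+\frac a{\delta^2}\le2\epsilon.$$

The matrix $A$ is normal, and $\mathbf b$ has squared weight $1/n'$ on each unit eigenvector. Hence
$$h'_k=\frac1{n'}\sum_\mu\frac{\mu^k}{1-\bar\mu}.$$
Every coefficient has modulus at least $1/(2n')$, so the argument of D.2 applies unchanged. ∎
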